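# Exact balance in online graph partitioning and integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In online balanced partitioning, $n=k\ell$ vertices are kept in $\ell$ clusters of exactly $k$ vertices each. Edges arrive one at a time, and the algorithm pays for edges that are cut and for vertices that it moves. We present a randomized algorithm that is $O(k^3\log^8 n)$-competitive against an oblivious adversary and uses no extra capacity. For $k\ge 3$, no ratio sublinear in $\ell$ was previously known. Together with our lower bounds, this shows that the best ratio is $(k\log\ell)^{\Theta(1)}$ for $3\le k\le\ell$.

The algorithm follows from a general theorem. Suppose that $n$ variables, each with a changing list of at most $n$ options, are tied by $d$ linear constraints with polynomially bounded integer coefficients. Then an exact solution can be maintained with competitive ratio $d\cdot\mathrm{polylog}\,n$ in the number of changes. For $d\le n$ the factor $d$ is necessary. Our algorithms are not claimed to run in polynomial time.

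## 1 Introduction

Let $V$ be a set of $n=k\ell$ vertices, where $k,\ell\ge2$. A *balanced partition* divides $V$ into $\ell$ clusters of $k$ vertices each. In *online balanced partitioning* [1], each request is an edge. The algorithm pays 1 if its current partition cuts the edge. It may then pass to another balanced partition, paying 1 for each vertex that changes cluster. For $\ell=2$ this is the online form of minimum bisection.

A randomized algorithm is *$c$-competitive* if, on every request sequence fixed in advance, its expected cost is at most $c$ times the optimal offline cost, plus a term independent of the sequence. As usual for online algorithms, running time is not restricted.

Feige, Krauthgamer and Nissim [9] showed how to pass from a nearly balanced cut to an exact bisection. They cut the graph into parts, prepare several versions of each part, and select versions whose sizes add up exactly. Offline, the selection is a simple dynamic program. Online, it is the main obstacle, because a small change in the input of a dynamic program can change its entire output. Our aim is to determine what exactness costs in this setting.

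### 1.1 Why is exactness expensive?

Take $g+1$ items of size $g$ and $g$ items of size $g+1$, and suppose that we must hold items of total size exactly $g(g+1)$. There are only two solutions, and they are disjoint. If one item that we hold is withdrawn, we must replace all of them.

With $d$ equations, each can double the number of changes forced by the previous one, so the smallest repair may be exponential in $d$. Packing groups of vertices into clusters of size $k$ involves $k$ equations, one for each group size.

Hence we cannot make every repair cheap. The offline solution may avoid the expensive repairs by standing in the right place, and an online algorithm must find an equally good place without knowing the future.

### 1.2 Previous work

Offline, the $O(\sqrt n\log n)$ approximation for bisection in [9] was eventually improved to $O(\log n)$ by Räcke [15].

Avin et al. [1] introduced the online problem. They gave an $O(k^2\ell^2)$-competitive algorithm, and a constant ratio for $k=2$. For $k\ge3$, deterministic algorithms have ratio $\Omega(k\ell)$ [14]. Bienkowski et al. [4], whose work is the closest to ours, obtained the ratio $2^{O(k)}\ell$ by using Graver bases to bound each repair. They stress the range in which $\ell$ is much larger than $k$. For $\ell=2$, Bienkowski and Schmid [5] gave a randomized ratio of $\tilde O(n^{7/4})$. The published randomized lower bounds are logarithmic [5, 10].

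Better ratios are known when the online algorithm is allowed larger clusters than the offline one. With capacity $(2+\epsilon)k$, the ratio $O(k\log k)$ is achievable [1]. With extra capacity, polylogarithmic ratios were obtained for requests that follow a fixed partition [10] or a fixed cycle [16].

For general constraints, Bhattacharya et al. [3] maintain fractional solutions of packing and covering programs with competitive movement, allowing a $1+\epsilon$ violation. Bansal and Coester [2] treat the allocation of a single resource. For $d$ integer equations with coefficients at most $\Delta$, the general bound on a minimal exchange is $(2d\Delta+1)^d$ [8].

### 1.3 Our results

**Theorem 1** *Online balanced partitioning, without extra capacity, has randomized algorithms with the following competitive ratios:*

1. $O(k^3\log^8 n)$
2. $O(n\log n)$

*For $k\ge3$, every randomized algorithm has ratio $\Omega(\log n+\min\{k,\ell\}^{1-o(1)})$.*

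Thus randomization reduces the dependence on the number of clusters from linear to polylogarithmic, while a polynomial dependence on $k$ is unavoidable when $\ell\ge k$. We do not determine the exponent of $k$, which in this range lies between 1 and 3.

The main building block is an algorithm for the following *online selection* problem. There are $n$ coordinates, each with a finite set of options. Option $a$ of coordinate $i$ has a fixed value $v_i(a)\in\{-\Delta,\dots,\Delta\}^d$. A *state* $x$ selects one option in each coordinate.

A request consists of a *list* of at most $n$ options for each coordinate, and a target set $B\subseteq\mathbb Z^d$. A state $x$ is *feasible* if all its options are listed and $\sum_i v_i(x_i)\in B$. Some state is promised to be feasible. The algorithm must move to one, and pays the number of coordinates that it changes. Put
$$D=d\log_2(2n\Delta+1),$$
so that there are at most $2^D$ possible sums.

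**Theorem 2** *Online selection has a randomized $O(D\log^6 n)$-competitive algorithm. If $\Delta\ge2n$, then every randomized algorithm has ratio $\Omega(\min\{n,D/\log n\})$, even when $B$ is always the same single vector.*

The target set can express equations, inequalities and exact optimality. For example, let knapsack items arrive and depart, with at most $n$ present at a time and with polynomially bounded integer weights and profits. One can maintain an *optimal* knapsack with only $O(\log^7 n)$ times as many changes as the best sequence of optimal knapsacks. The same holds for schedules of minimum makespan on $d$ unrelated machines, with ratio $O(d\log^7 n)$.

### 1.4 Techniques

By the minimax theorem we may assume that the input distribution is known. The offline solution is then a hidden random state $z$. Following a sample from its conditional distribution is too expensive, since each bit that we learn may force a distant new sample.

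Instead we look for a state that can *imitate* $z$. Reveal about $D$ of the uncertain coordinates of $z$, and draw a sample $a$ given this information. We show that, whichever few coordinates of $a$ are later withdrawn, there is a mixture of $a$ and $z$ that avoids them, has exactly the sum of $z$, and is much closer to $a$ than $z$ was known to be. The proof applies concentration of measure to each of the $2^D$ possible sums. The mixture becomes the new hidden solution, with half the radius of uncertainty, and we repeat.

A direct recursion would lose at least a constant factor at each of the $\log n$ levels. We avoid this by tracing every withdrawn option back to a sample of the true offline solution, so that the losses add rather than multiply.

Several ingredients are known. Revealing random coordinates to remove correlations is due to Montanari [13] and to Raghavendra and Tan [17]. Lemma 6 is the method of Blum and Burch [6], and its use for removing advice appears in Mikkelsen [12]. In Section 5, the outline follows [9], the growing and dissolving of components follows [1], and the gates resemble Dyckhoff's model of cutting stock [7]. The main lower bound uses local decoding of Reed–Muller codes, cf. [18].

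### 1.5 Conventions and notation

The distance between two states is the number of coordinates in which they differ. The restriction of $z$ to a set $S$ of coordinates is $z_S$. Entropy $H$ and relative entropy $\mathrm{KL}$ are measured in nats.

In online selection we assume that $n$ is large, adding idle coordinates if needed. We fix a small absolute constant $\delta>0$ and a large absolute constant $C$, and put $\lambda=CD$. Note that $D\ge\log_2 n$.

### 1.6 Roadmap

Section 2 proves the imitation lemma. Section 3 gives general tools for following a hidden solution, and proves the second ratio of Theorem 1. Section 4 presents the algorithm for online selection, and Section 5 applies it to balanced partitioning. The lower bounds are in Section 6.

## 2 Imitating a random state

A state $a$ *imitates* a state $z$ at radius $R$ if every set $J_0$ of at most $\delta R$ coordinates is contained in a set $J$ of at most $R/2$ coordinates for which
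$$\sum_{i\notin J}v_i(a_i)=\sum_{i\notin J}v_i(z_i).$$

**Lemma 1** *Let $\lambda\le R\le n$. Let $z$ be a random state that is always within distance $R$ of a fixed state, and whose coordinates take at most $n$ options each. There is a random set $S$, independent of $z$ and containing each coordinate with probability $O((\lambda/R)\log n)$, with the following property. If $a$ is a conditionally independent copy of $z$ given $S$ and $z_S$, then $a$ imitates $z$ at radius $R$ with probability at least $7/8$.*

We prove the lemma by working in small random sets of coordinates. Call a set $U$ *neutral* if $\sum_{i\in U}v_i(a_i)=\sum_{i\in U}v_i(z_i)$. A *difference* is a coordinate with $a_i\ne z_i$. Call a set $Y$ *rigid* if both of the following hold:

- $Y$ contains at most $4\lambda$ differences.
- For some $J_0\subseteq Y$ of size at most $64\delta\lambda$, every neutral subset of $Y\setminus J_0$ omits more than $\lambda/8$ of the differences in $Y$.

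**Proposition 2** *Suppose that the variables $z_i,a_i$ for $i\in Y$ are all independent, and that $a_i$ has the same distribution as $z_i$. Then $Y$ is rigid with probability at most $e^{-\lambda/8192}$.*

**Proof:** Condition on the unordered pairs $\{z_i,a_i\}$, and assume that there are at most $4\lambda$ differences. Fix a set $J_0$ of at most $64\delta\lambda\le\lambda/16$ differences, and let $w$ be the number of other differences. On these, $z$ is described by a uniformly random $\xi\in\{0,1\}^w$, and $a$ is described by its complement $\bar\xi$.

Divide the cube into at most $2^D$ classes according to the sum of the selected values. Suppose that the class of $\xi$ contains a point $\xi'$ within distance $r=\lambda/16$ of $\bar\xi$. Then the coordinates where $\xi'$ and $\xi$ disagree form a neutral set, which omits at most $r+|J_0|\le\lambda/8$ differences.

Concentration on the cube [11] states that every nonempty $A\subseteq\{0,1\}^w$ satisfies
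$$\Pr[\xi\in A]\cdot\Pr[\mathrm{dist}(\xi,A)\ge r]\le e^{-r^2/(2w)}.$$
Since $\bar\xi$ is also uniform, the probability that $\xi\in A$ and $\mathrm{dist}(\bar\xi,A)\ge r$ is at most the smaller of the two factors. This is at most $e^{-r^2/(4w)}\le e^{-\lambda/4096}$.

Take a union bound over the $2^D$ classes and the at most $(e/(16\delta))^{64\delta\lambda}$ choices of $J_0$. Each of these two numbers is at most $e^{\lambda/16384}$ when $C$ is large and $\delta$ is small. $\square$

Let $q=\lceil R/\lambda\rceil\le2R/\lambda$. A *sample* is a set that contains each coordinate independently with probability $1/q$. Let $S_u$ be the union of $u$ independent samples.

**Proposition 3** *For every constant $\eta>0$ there is $u=O(\log n)$ such that, for $S=S_u$ and an independent sample $Y$,*
$$\mathbb E_{S,Y}\Big[\sum_{i\in Y}H(z_i\mid z_S)-H(z_Y\mid z_S)\Big]\le\eta\lambda .$$

**Proof:** Let $\psi(u)=\sum_i\mathbb E\,H(z_i\mid z_{S_u\setminus\{i\}})$. By the chain rule, the expression in brackets is at most
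$$\sum_{i\in Y}\Big(H(z_i\mid z_{S\setminus\{i\}})-H(z_i\mid z_{(S\cup Y)\setminus\{i\}})\Big).$$
The $i$th term does not depend on whether $i\in Y$. Hence the expectation is at most $(\psi(u)-\psi(u+1))/q$.

The binary entropy of $p$ is at most $O(p\log n)+n^{-3}$. Since $z$ is within distance $R$ of a fixed state, it follows that $\psi(0)=O(R\log n)$. Also $\psi\ge0$. So for some $u=O(\eta^{-1}\log n)$ we have $\psi(u)-\psi(u+1)\le\eta R\le\eta\lambda q$. $\square$

We now complete the proof of Lemma 1. Take $S$ from Proposition 3. Independently, assign each coordinate to one of $q$ sets uniformly at random. Each of these sets $Y$ is a sample.

Given $S$, $z_S$ and $Y$, let $P$ be the law of $(z_Y,a_Y)$, and let $Q$ be the product of its marginals. By Proposition 3, the average of $\mathrm{KL}(P\|Q)$ is at most $2\eta\lambda$. Every event $E$ satisfies
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\ln2}{\ln(1/Q(E))}.$$
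So by Proposition 2, for small $\eta$ and large $C$, each $Y$ is rigid with probability at most $1/1024$. With probability at least $15/16$, at most $R/(32\lambda)$ of the sets are rigid.

There are at most $2R$ differences in all. By the Chernoff bound, with probability at least $1-ne^{-2\lambda/3}\ge15/16$, no set contains more than $4\lambda$ of them.

Suppose that both events occur, and let $|J_0|\le\delta R$. Discard the rigid sets, and also the at most $R/(64\lambda)$ sets that contain more than $64\delta\lambda$ elements of $J_0$. In each remaining set, choose a neutral set of differences that avoids $J_0$ and omits at most $\lambda/8$ differences. Let $J$ consist of $J_0$ and all differences that were not chosen. Its complement is neutral, and
$$|J|\le\delta R+\frac{q\lambda}{8}+4\lambda\Big(\frac{R}{32\lambda}+\frac R{64\lambda}\Big)\le \frac R2 .\qquad\square$$

## 3 Following a hidden solution

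In this section the feasible set of a request may be any nonempty set of states that obey its lists.

Divide the input greedily into *phases*. A phase is a maximal run of requests that can be served, from a starting state of our choice, with at most $n$ changes. The offline cost is at least $n$ for every phase but the last. Hence an algorithm with expected cost $cn$ per phase is $O(c+1)$-competitive.

For phases of a fixed length $T$ the game is finite. By the minimax theorem, it suffices to bound the expected cost for every known distribution over such phases. Our bounds will not depend on $T$. A short phase can be padded by repeating its last request, so compactness then gives one randomized algorithm for all lengths.

Fix such a distribution. Let $x_1,\dots,x_T$ be feasible states, determined by the whole phase, with at most $n$ changes in total. The algorithm does not see them, but it can compute conditional distributions given what it has seen.

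**Lemma 4** *Consider a process with a random number $\rho$ of rounds, where $\mathbb E\rho<\infty$. Let $\mathcal G_r$ be everything known at round $r$, and let $\mathcal G_{\rho+1}$ be everything known at the end. Let $X_r$ be a hidden vector of $w\le n$ coordinates, each in a list of at most $n$ options that is known in $\mathcal G_r$. Let $\pi_r$ be its law given $\mathcal G_r$, and let $F_r$ be a set of vectors that is known in $\mathcal G_{r+1}$. Then*
$$\mathbb E\sum_{r\le\rho}\pi_r(F_r)=O\Big(H(X_1\mid\mathcal G_1)+\mathbb E\,|\{r:X_r\in F_r\}|+\log n\cdot\mathbb E\sum_{r<\rho}\mathrm{dist}(X_r,X_{r+1})+\frac{w\,\mathbb E\rho}{n^3}\Big).$$

**Proof:** After the last round, keep $X$ fixed and take $F$ empty. Let $\pi'_r$ be the law of $X_r$ given $\mathcal G_{r+1}$. Apply the inequality $\mathrm{KL}(\pi'\|\pi)\ge\mathbb E_{\pi'}f-\ln\mathbb E_\pi e^f$ to $f=-\mathbf 1_{F_r}$. It gives $\mathrm{KL}(\pi_r'\|\pi_r)\ge\pi_r(F_r)/2-\pi_r'(F_r)$. Taking expectations,
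$$\tfrac12\,\mathbb E\,\pi_r(F_r)\le H(X_r\mid\mathcal G_r)-H(X_r\mid\mathcal G_{r+1})+\Pr[X_r\in F_r].$$

Moreover, $H(X_{r+1}\mid\mathcal G_{r+1})\le H(X_r\mid\mathcal G_{r+1})+H(X_{r+1}\mid X_r,\mathcal G_{r+1})$. A coordinate that changes with conditional probability $p$ contributes at most $O(p\log n)+n^{-3}$ to the last term. It contributes nothing if the process has ended. Sum over $r$. $\square$

Suppose that during a time interval a hidden state $z_t$ is always feasible, stays within distance $R\ge1$ of a known state, and makes at most $R$ changes. We may receive side information, which does not depend on the coins of the following algorithm. At each time we know whether the interval is still running.

**Algorithm Resample:** Draw a state from the current conditional law of $z_t$. Hold it until it becomes infeasible, and then draw again.

**Lemma 5** *The expected number of draws of algorithm Resample is $O(R\log n)$.*

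**Proof:** Apply Lemma 4 with one round for each draw, where $X_r$ is the hidden state at that time. Let $F_r$ consist of the states that violate some request after draw $r$, up to and including the request that causes draw $r+1$. Let $F_\rho=\emptyset$.

Given the input and the past, draw $r$ and an independent copy of it are identically distributed. So with probability at least $1/2$, the copy fails no later than the draw. In that case either $r=\rho$ or the copy is in $F_r$. Therefore $\mathbb E\rho/2\le1+\mathbb E\sum_r\pi_r(F_r)$.

The initial entropy is $O(R\log n)$, and $X_r\in F_r$ forces a change of the hidden state. Lemma 4 gives $\mathbb E\rho=O(R\log n+\mathbb E\rho/n^2)$. Since $\rho\le T$, the claim follows. $\square$

Taking $z=x$ and $R=n$ gives the ratio $O(n\log n)$. This proves the second ratio of Theorem 1, as follows. View a balanced partition as a state with one coordinate for each vertex, and call it feasible if it does not cut the current edge. An offline solution that pays for an edge can instead swap two vertices and later swap them back, so requiring feasibility multiplies its cost by at most 4. An online algorithm that always moves to a feasible partition pays for an edge only when it also moves.

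The next lemma will be used to remove advice.

**Lemma 6** *Let there be a deterministic online algorithm for each binary string $\alpha$, with cost $c_\alpha$. Suppose that at all times their states are within distance $\Lambda$ of each other. For every $L\ge1$ there is a randomized online algorithm that always occupies one of their states, and whose expected cost is at most $(1+1/L)c_\alpha+O(L\Lambda(|\alpha|+1))$ for every $\alpha$.*

**Proof:** Give $\alpha$ the weight $2^{-2|\alpha|-1}e^{-c_\alpha(t)/(L\Lambda)}$, where $c_\alpha(t)$ is its cost up to time $t$. Let $W_t$ be the total weight, so that $W_0=1$. At time $t$, follow an algorithm chosen in proportion to its weight, coupling successive choices maximally.

Weights only decrease, so the probability of a switch is at most $1-W_t/W_{t-1}\le\ln(W_{t-1}/W_t)$. By Jensen's inequality, the expected cost at time $t$ of the chosen algorithm is at most $L\Lambda\ln(W_{t-1}/W_t)$. A switch adds at most $\Lambda$. The total is thus at most $(L+1)\Lambda\ln(1/W_T)$, and $W_T$ is at least the weight of $\alpha$. $\square$

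## 4 An algorithm for online selection

We first describe an algorithm that reads advice, prepared by someone who knows the whole phase and all the coins. We then bound its cost and remove the advice.

Let $R_j=n/2^j$, and let $L$ be the least nonnegative integer with $R_L\le\lambda$. If $L=0$, the ratio $O(n\log n)$ already suffices. So assume $L\ge1$.

### 4.1 An algorithm with advice

The algorithm has levels $0,\dots,L$. Level $j$ has disjoint time intervals, called *windows*. For $j\ge1$, each lies inside a window of level $j-1$. A window has a known state, called its *base*, and a hidden trajectory $z^j_t$. Level 0 has one window, the whole phase, with an arbitrary base and with $z^0=x$.

In each window of level $j$ we simulate algorithm Resample on $z^j$. We call this simulation the *clock* of level $j$, and the times of its draws *ticks*. The state of our algorithm at time $t$ is the state of the clock of the deepest level that has a window containing $t$.

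Each level $j\ge1$ has its own advice string. Level $j$ knows the requests so far, the draws made and advice read so far at levels $1,\dots,j$, and the past draws of the clocks of levels below $j$ in number. Its conditional laws are taken with respect to this knowledge, assuming correct advice. It uses neither its own clock nor any deeper level. By a *world* of level $j$ we mean an outcome of the whole phase and of all coins of levels $0,\dots,j-1$, including their clocks.

Inside a window $W$ of level $j-1$, level $j$ proceeds in *steps*. The first step begins at the start of $W$. Let $R=R_{j-1}$. A step that begins at a tick $s$ has three stages.

**Revealing stage.** Choose $S$ by Lemma 1, applied to the conditional law of $z=z^{j-1}_s$. The advice reveals $z_S$ by listing its differences from the base of $W$. Let $\mu$ be the conditional law of the world at this moment. A *candidate* is the value of $z$ in a world drawn from $\mu$.

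One more advice bit tells whether a candidate imitates the true $z$ at radius $R$ with probability at least $3/4$. If not, repeat this stage. By Lemma 1 and Markov's inequality, each attempt succeeds with conditional probability at least $1/2$.

**Selecting stage.** Say that an option is *withdrawn* in $(s,t]$ if it is missing from its list at some time in this interval. For the true input and $t\in W$, $t\ge s$, let $g(t)$ be the sum of two quantities:

- the number of changes of $x$ in $(s,t]$;
- the expected number of coordinates of a candidate whose options are withdrawn in $(s,t]$.

Let $\theta$ be the last time in $W$ with $g(\theta)\le\delta R/4$. For a candidate $a$, let $J_0$ be the set of coordinates $i$ such that $x_i$ changes or $a_i$ is withdrawn in $(s,\theta]$.

Draw independent candidates. The advice names the first candidate $a$ that imitates $z$ and has $|J_0|\le\delta R$. Given the true world, each candidate qualifies with probability at least $1/2$. This $a$ is the new base.

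Let $J\supseteq J_0$ be a set provided by the definition of imitation. The new hidden state $z^j_t$ equals $z^{j-1}_t$ on $J$, and equals $a$ outside $J$. The algorithm is not told $J$ or $\theta$.

**Timing stage.** If $\theta$ is the last time of $W$, the advice says so, and the new window is the rest of $W$.

Otherwise, let $[s_1,s_2)$ be the interval containing $\theta+1$ during which the clock of level $j-1$ holds a single draw. The advice gives the number of ticks from $s$ to $s_1$. The new window is $[s,s_1)$, and may be empty. We call $[s_1,s_2)$ the *gap* of the step. The next step begins at $s_2$, if $s_2\in W$.

**Proposition 7** *In a window of level $j$, the state $z^j_t$ is feasible and is within distance $R_j$ of the base. Its coordinates change only when those of $x$ do, and it makes at most $R_j$ changes.*

**Proof:** We use induction on $j$. The window lies in $[s,\theta]$. During this interval, each coordinate $i\notin J$ of $z^{j-1}$ is constant, and $a_i$ stays listed. So $z^j_t$ obeys the lists, and by the choice of $J$ it has the same sum as $z^{j-1}_t$. Hence it is feasible. Finally, $|J|\le R_j$, and $x$ makes at most $g(\theta)\le R_j$ changes in the window. $\square$

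This justifies our use of Lemmas 1 and 5 at every level.

### 4.2 The number of steps

Let $N_j$ be the expected number of steps at level $j$, with $N_0=1$. There are at most $T$ steps at each level.

**Lemma 8** $N_j=O(n\log^2n/R_j)$.

**Proof:** Consider a step of level $j$ and a coordinate $i$. Let $\pi_i$ be the law of $x_{s,i}$ under $\mu$. Let $F_i$ be the set of options withdrawn after $s$ during the window or gap of the step. Let $f_j$ be the expected sum of $\sum_i\pi_i(F_i)$ over all steps of level $j$.

Apply Lemma 4 to each coordinate of $x$ separately. There is one round for each attempt of the revealing stage, placed at the moment when $\mu$ is defined, and $F$ is empty for failed attempts. The expected number of attempts is at most $2N_j$. If $x_{s,i}\in F_i$, then $x_i$ changes during the step. Since $x$ makes at most $n$ changes,
$$f_j=O(n\log n+N_j/n^2).\tag{1}$$

Now consider a candidate $a$ at level $j$, together with the world from which it was drawn. Call $a_i$ *fresh* if, in that world, $i$ belongs to the sets $J$ of all the current windows of levels $1,\dots,j-1$. Then $a_i$ is the value of $x_{s,i}$ in that world. So the probability that $a_i$ is fresh and lies in $F_i$ is at most $\pi_i(F_i)$.

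Say that a fresh coordinate of a base *dies* at the first time in its window when its option is withdrawn. Given the true world, the window does not depend on the candidates, and the base is a candidate conditioned on an event of probability at least $1/2$. So the expected number of deaths at level $j$ is at most $2f_j$.

Suppose that $a_i$ is not fresh. Let $j'<j$ be the largest level whose set $J$ omits $i$ in the drawn world. Then $a_i$ equals coordinate $i$ of the current base of level $j'$. In the drawn world, this option is listed throughout the window of that base. The drawn world and the true world have the same past, so the option has in fact been listed from the start of that window until time $s$.

If that base coordinate is not fresh either, repeat the argument. We reach a fresh coordinate of a current base, which has the option $a_i$ and has not died by time $s$. If $a_i$ is withdrawn during the present step, then this coordinate dies during the present step.

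Hence, in each step, the coordinates that are not fresh contribute to $g$ at most the number of deaths at levels $1,\dots,j-1$ during that step. Steps of level $j$ occupy disjoint time intervals, so each death is counted at most once at level $j$.

Apart from at most one step in each window of level $j-1$, every step has $g(\theta+1)>\delta R_{j-1}/4$, and $\theta+1$ lies in its gap. Therefore
$$\frac{\delta R_{j-1}}4\,(N_j-N_{j-1})\le n+f_j+2\sum_{j'<j}f_{j'} .$$
Let $N^*=\max_jN_j$. Using (1) and $L\le\log_2n$, and summing a geometric series, we get
$$N_j=O\big((n\log^2n+N^*/n)/R_j\big).$$
This implies $N^*=O(n\log^2n)$, and the lemma follows. $\square$

### 4.3 Removing the advice

Inside a window of level $j$, both the state of its clock and each base of level $j+1$ are within distance $R_j$ of its base. So the state of the algorithm is within distance $2R_j$ of that base.

Suppose that the algorithm moves at time $t>1$. Let $j$ be the deepest level with a window that contains both $t-1$ and $t$. The move costs at most $4R_j$. If $j<L$, then $t$ is the beginning of a step or a gap of level $j+1$. If $j=L$, then $t$ is a tick of level $L$. By Lemmas 5 and 8, the expected cost with correct advice is
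$$O\Big(n+\sum_{j=1}^LN_jR_{j-1}+N_LR_L^2\log n\Big)=O(n\lambda\log^3n).$$

Let $\alpha_j$ be the advice of level $j$. An attempt of the revealing stage lists $O(\lambda\log n)$ differences in expectation, using $O(\log n)$ bits for each. The index of the base takes $O(1)$ bits in expectation. A count of $y$ ticks can be written in $O(\log n+y/n^2)$ bits, and Lemma 5 bounds the expected sum of these counts. Hence
$$\mathbb E|\alpha_j|=O(N_j\lambda\log^2n+N_{j-1}).$$

Fix all coins. Every choice of strings $\alpha_1,\dots,\alpha_L$ now defines a deterministic online algorithm, under the following convention. If $\alpha_j$ runs out, or if the observations of level $j$ have probability zero under correct advice, then levels $j,\dots,L$ are abandoned for the rest of the phase.

These algorithms are always feasible. They also satisfy the distance bound above, because a level that has not been abandoned has seen only what it could see under correct advice. So any two of them that share $\alpha_1,\dots,\alpha_{j-1}$ are within distance $4R_{j-1}$ inside windows of level $j-1$. Outside these windows they coincide.

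Use Lemma 6 to remove $\alpha_L$, then $\alpha_{L-1}$, and so on, each time fixing the coins introduced earlier. The distance bounds persist, since a combined algorithm always occupies the state of one of its members. As $(1+1/L)^L\le e$, the expected cost of a phase is
$$O\Big(n\lambda\log^3n+L\sum_{j=1}^LR_{j-1}(\mathbb E|\alpha_j|+1)\Big)=O(n\lambda\log^6n).$$
This proves the upper bound of Theorem 2.

## 5 An algorithm for balanced partitioning

We turn each edge into a request of online selection. The translation is deterministic and does not depend on the algorithm's choices. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb Z^k$.

**Cutting stage.** Keep a set of *live* edges with their arrival times. The connected components of this graph are called *parts*. When an edge arrives, consider the union of the parts of its endpoints. If it has more than $k$ vertices, *reset* these vertices by deleting all their live edges. In either case, make the new edge live. Parts thus have at most $k$ vertices.

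**Marking stage.** At time $t$, create a *version* of each part for each $0\le\tau\le t$. This version divides the part into *groups*, which are the components formed by its live edges of arrival time at least $\tau$. The versions of a part form a chain under refinement, so at most $k$ of them are distinct. No version separates the endpoints of the current edge.

**Combining stage.** Run the algorithm of Theorem 2 with two kinds of coordinates.

- There is one coordinate for each vertex. The list of the least vertex of a part consists of the distinct versions of that part. The value of a version is the sum of $e_{|G|}$ over its groups $G$. Every other vertex has only an idle option, of value zero.
- There are $\ell(k-1)$ *gates*. A gate is either idle, with value zero, or selects positive integers $a,b$ with $a+b\le k$, with value $e_{a+b}-e_a-e_b$.

The target is the single vector $\ell e_k$.

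**Balancing stage.** Give each selected group a *plug* of its own size. Give each gate $(a,b)$ a plug of size $a+b$ and two *sockets* of sizes $a$ and $b$. Give each cluster a socket of size $k$. The target equation says that there are equally many plugs and sockets of each size. Match them by size, keeping every previously matched pair that involves no changed coordinate. Send each group along the matching, through gates, until it reaches a cluster.

**Proposition 9** *The result is a balanced partition that does not cut the current edge. After the first request, at most $2k$ vertices move for each coordinate that is changed.*

**Proof:** Sizes increase along the route of a group, so it reaches a cluster. By induction on $s$, a plug of size $s$ carries exactly $s$ vertices. Hence each cluster receives $k$ vertices. The endpoints of the current edge are in one group.

A vertex moves only if its route contains a newly matched plug. Such a plug belongs to a changed coordinate, or was previously matched to a socket of a changed gate. For each changed coordinate, the plugs of each kind have total size at most $k$. $\square$

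As in Section 3, fix a sequence of balanced partitions, the $t$th of which does not cut edge $t$, with $M\le4\,\mathrm{OPT}$ vertex moves in total.

**Proposition 10** *The selection requests have a solution with $O((n+kM)\log k)$ changes.*

**Proof:** The offline moves of time $t$ take place just before edge $t$ is processed. Call a move *live* until its vertex is next reset. For each part, select the version whose $\tau$ is the time of the latest live move in the part, or 0 if there is none. The endpoints of a live edge of arrival time at least $\tau$ have not moved since it arrived. So every selected group lies inside one offline cluster.

Every reset removes a live move, since otherwise more than $k$ vertices would share an offline cluster. So there are at most $M$ resets.

Groups are split in three ways:

1. A move splits groups within one part, adding at most $k$ groups.
2. A reset adds at most $2k$ groups.
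3. When two parts are united, the groups of the one with the smaller $\tau$ may split. Charge its vertices to the live move that determines the larger $\tau$. They stay in the part of this move as long as it is live, so each move is charged at most $k$ times.

Hence splits add at most $4kM$ groups in total, and there are at most $n+4kM$ unions of two groups. Likewise, there are at most $n+2kM$ unions of two parts. The vertex coordinates therefore change $O(n+kM)$ times.

It remains to set the gates. Give each offline cluster $k$ seats, and let a vertex that moves take a vacated seat. The weight of a seat is $|G|$ if it holds the least vertex of a group $G$, and 0 otherwise. Build a balanced binary tree over the seats of each cluster, with gates as its $k-1$ internal nodes. A gate selects the total weights of its two subtrees, and is idle if one of them is 0. The values of the groups and gates of each cluster then add up to $e_k$, as required.

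Seat weights change $O(n+kM)$ times, and each change affects $O(\log k)$ gates. $\square$

The selection instance has at most $2n$ coordinates, lists of at most $k^2$ options, and $d=\Delta=k$. After padding, $D=O(k\log n)$, so Theorem 2 gives the ratio $O(k\log^7n)$ for it. Propositions 9 and 10 multiply this ratio by $O(k)$ and $O(k\log k)$, respectively. This proves the first ratio of Theorem 1.

## 6 Lower bounds

Each input below is random and can be continued indefinitely, so the bounds hold regardless of the additive term.

### 6.1 Online selection

Let $r=\min\{\lfloor n/3\rfloor,\ d\lfloor\log\Delta/\log(2n)\rfloor\}$, which is $\Omega(\min\{n,D/\log n\})$. By the Gilbert–Varshamov bound, there is a binary linear code of length $2r$, dimension $r$ and distance $\Omega(r)$.

Write its parity checks as $r$ integer equations $Ax-2y=0$, where $x\in\{0,1\}^{2r}$ and $y\in\{0,\dots,r\}^r$. Each left side lies in $[-2r,2r]$. Treating the equations as digits in base $4r+1\le2n$ packs them into $d$ equations, with all values at most $\Delta$ in magnitude.

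In each round, choose a random codeword. Fix its $r$ information bits one after another by shortening their lists. At each request, with probability $1/2$, the algorithm must move to another codeword. So it pays $\Omega(r^2)$ per round in expectation, while the offline cost is at most $3r$. This completes the proof of Theorem 2.

### 6.2 A logarithmic bound for partitioning

Let $k\ge3$. Take $\ell$ disjoint stars with $k-1$ vertices each, and one more edge disjoint from them. No cluster can contain two of these $\ell+1$ components. So every balanced partition cuts at least one of the $m=\ell(k-2)+1$ edges.

Fix a partition with one star in each cluster. For every edge, $O(1)$ moves from this partition give one that cuts no other edge.

Request uniformly random edges. An online algorithm pays at least $1/m$ per request in expectation. As in paging, the offline cost is $O(1)$ for each stretch in which some edge is not requested, and these stretches have expected length $\Theta(m\log m)$. The ratio is therefore $\Omega(\log n)$.

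### 6.3 A nearly linear bound in $\min\{k,\ell\}$

Let $\nu=\min\{k,\ell\}$ be large. We store a codeword in the positions of large sets of vertices. Testing a parity of its bits will be cheap for the offline solution, while failing a test will force a large set to move.

A *test* is a division of the vertices into groups that some balanced partition keeps intact. It is presented by repeating a spanning forest of the groups $2n$ times. An algorithm that never keeps all groups intact during the test pays at least $2n$, which is enough to visit such a partition and return. So, losing a factor of 2, we assume that the algorithm visits such a partition in every test.

**The code.** Let $b=\lceil\sqrt{\log\nu/\log\log\nu}\,\rceil$. Let $s$ be the largest power of 2 with $m=s^b\le\nu/3$. Choose a uniformly random polynomial $f$ in $b$ variables over $\mathbb F_s$, of total degree at most $s-2$. For $p\in\mathbb F_s^b$, let $x_p\in\{0,1\}$ be the trace of $f(p)$.

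Since $\sum_{t\in\mathbb F_s}t^i=0$ for $0\le i\le s-2$, the bits on every line have even parity. The space of polynomials has dimension $K=\binom{s-2+b}{b}\ge m/(2b)^b$. So there are points $p_1,\dots,p_K$ whose bits are independent and uniform. Write $s-1=2u+1$.

**The vertices.** Let $P=2000$. We use the following disjoint sets.

- There are $2m+2u$ *anchors*, whose size lies in $(k/2,k/2+P]$ and is congruent to $k$ modulo $P$. Each point $p$ has two anchors, $A_p$ and $B_p$. The others are $u$ *$A$-collectors* and $u$ *$B$-collectors*.
- Each point $p$ has a *block* $H_p$, whose size is a multiple of $P$ in $(k/4,k/4+P]$.
- There are $\ell-2m-2u$ sets of size $k$.
- There is a *pool* of $P(6u+2)$ vertices.
- The remaining vertices form *fillers* of size $P$.

Each of these sets, except the pool, is a group in every test, possibly with some pool vertices attached. When the groups are intact, every cluster either is one of the sets of size $k$, or holds exactly one anchor and at most one block.

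**The tests.** A test is specified by a set $I$ of $2u+1$ points and a bit $c$. Give the following *deficits* to anchors, and deficit 0 to all others.

| Anchor | $A_p$, $p\in I$ | $B_p$, $p\in I$ | $A$-collector | $B$-collector |
|---|---|---|---|---|
| Deficit | 11 | 101 | 1022 | 1202 |

Attach $P-y$ pool vertices to each anchor of positive deficit $y$, and one pool vertex to each $H_p$ with $p\in I$. Divide the rest of the pool into the following *light* groups.

| Size | 10 | 11 | 100 | 101 | 1000 | 1002 |
|---|---|---|---|---|---|---|
| Number | $2u+1-c$ | $2u+c$ | $2u+c$ | $2u+1-c$ | $u$ | $u$ |

Their total size is $2446u+111$. This equals the sum of the deficits minus $|I|$, so the pool is used exactly.

**Proposition 11** *If a balanced partition keeps the groups of a test intact, then $c$ is determined by $I$ and by the assignment of the blocks $H_p$, $p\in I$, to anchors.*

**Proof:** Consider a cluster whose anchor has deficit $y$. Let $h=1$ if it holds a block $H_p$ with $p\in I$, and $h=0$ otherwise. The total size of its light groups is congruent to $y-h$ modulo $P$, and so is at least $y-h$. Summing over the clusters shows that equality holds in each.

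The $2u$ groups of sizes 1000 and 1002 fit only with the collectors, one with each. The $4u+1$ groups of sizes 100 and 101 must then go one to each $B_p$ with $p\in I$, and two to each $B$-collector. The $4u+1$ groups of sizes 10 and 11 must go one to each $A_p$ with $p\in I$, and two to each $A$-collector.

The number of groups of size 11 is therefore $1-h$ at $A_p$, and is congruent to $h$ modulo 2 at an $A$-collector. These numbers add up to $2u+c$. $\square$

**Proposition 12** *Place $H_p$ with $B_p$ if $x_p=1$, and with $A_p$ otherwise. Any sequence of tests with $\sum_{p\in I}x_p\equiv c\pmod 2$ can be served without moving anchors or blocks, at cost $O(s)$ per test.*

**Proof:** For $p\in I$, give $A_p$ and $B_p$ light groups of sizes 11 and 100 if $x_p=1$, and of sizes 10 and 101 otherwise. Let $j=(\sum_{p\in I}x_p-c)/2$, which is an integer in $[0,u]$.

Give $j$ of the $A$-collectors the sizes $(10,10,1002)$, and the others $(11,11,1000)$. Give $j$ of the $B$-collectors the sizes $(101,101,1000)$, and the others $(100,100,1002)$.

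This uses all light groups, and each cluster of positive deficit receives exactly $P$ pool vertices. Fillers complete the clusters. Between tests, only the pool and $O(s)$ fillers move. $\square$

A round uses a new random polynomial and has $K$ stages. In stage $i$, for each of the $(m-1)/(s-1)$ lines through $p_i$, we present a test. Its set $I$ is the line without $p_i$, and $c=x_{p_i}$. The offline cost of a round is $O(km)$ for arranging the blocks, plus $O(Km)=O(km)$ by Proposition 12.

Consider the algorithm's partition at the last test before stage $i$. It is independent of the bit $x_{p_i}$. By Proposition 11, for each test of the stage, with probability at least $1/2$ some block $H_p$ with $p\in I$ must be separated from the anchor that it has in this partition. Then the block or that anchor must move, which costs at least $k/4$.

The sets $I$ of a stage are disjoint, and distinct blocks have distinct anchors, so these costs add up. The algorithm thus pays $\Omega(Kkm/s)$ per round in expectation. Its competitive ratio is at least
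$$\Omega(K/s)=\nu\cdot2^{-O(\sqrt{\log\nu\log\log\nu})}.$$
This completes the proof of Theorem 1.
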